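# On Arbitrarily Slow Density Estimation: Birgé's Theorem by Counting

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous donnons une preuve élémentaire du théorème de convergence lente de Birgé. Soit $\{c_n\}$ une suite strictement positive tendant vers zéro, majorée par $1/25$ si la perte est le carré de la distance de Hellinger, par $4/25$ si c'est la puissance $q$-ième de la distance $\mathbb L^q$, $1\le q<\infty$. Il existe un compact de densités sur $[0;1]$, bornées par 2 et de classe $\mathscr C^\infty$ sur $[0;1[$, tel que toute suite d'estimateurs ait, en une infinité de ses points, un risque au moins égal à $c_n$ pour tout $n$. La preuve repose sur l'inégalité de Markov et un dénombrement. L'inégalité de Bessel fournit en outre les conditions exactes de validité de cet énoncé: $\sup c_n<1-2^{-1/2}$ et $\sup c_n<1$ respectivement.

## I. Introduction

Devroye [2] showed that any sequence of density estimates converges arbitrarily slowly, along a subsequence, at some density on $[0;1]$ bounded by 2. Birgé [1, Theorem 5.4] removed the subsequence, and his theorem is our subject. Let $\{c_n\}$ be a positive sequence tending to zero. Assume that $\frac1{78}<\sup c_n<\frac1{26}$ if the loss is the squared Hellinger distance, and that $\frac2{39}<\sup c_n<\frac2{13}$ if it is the $q$-th power of the $\mathbb L^q$ distance. The theorem provides a compact set $\Theta$ of smooth densities bounded by 2 such that, whatever the estimates, their risks $R_n$ satisfy

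$$R_n(f)\ge c_n \tag{1.1}$$

for all $n$ at some point $f$ of $\Theta$, and for all $n$ below any given integer at infinitely many points. In the $\mathbb L^q$ case the same is true of the inequality $R_n(f)/\|f\|_q^q\ge 2^{1-q}c_n$. Here "smooth" means $\mathscr C^\infty$ on $[0;1[$, which is what the construction of [1] gives (see Remark 1 of Sect. 3).

The proof in [1] cuts $[0;1]$ into intervals, extracts a separated subset from a hypercube on each of them, and applies Fano's Lemma repeatedly. The unfavourable choices on one interval depend on the choices on all the others, and an induction with a double counting at each step is needed to reconcile them. The simplest later proof known to us is Devroye's [3], which we describe from memory and do not use. It concerns the $\mathbb L^1$ loss and decreasing sequences with $c_1\le\frac1{32}$, without smoothness. It draws the density at random, couples the corresponding samples, and sums over $n$ a conditional exponential inequality.

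This note has three aims:

i) To prove the whole of Birgé's theorem, for all its losses, without a prior, a coupling, an information or exponential inequality, or an induction.

ii) To obtain (1.1) for all $n$ at a continuum of points, and with slightly larger constants.

iii) To find the best possible constants, which are left undetermined in [1].

The idea is to discard a shape on an interval as soon as the estimate does well at *some* density of the family having that shape there, whatever this density may be elsewhere. With $n$ observations, fewer than $2^{n+1}$ shapes are discarded. The remaining shapes can then be chosen on each interval separately.

The product structure of the family, the smoothed square waves and the assignment of finitely many sample sizes to each interval come from [1]. Lemma 2.1 is a standard packing argument. The same computation is made by Hardt and Talwar [5, proof of Theorem 3.3], and it is closely related to the classical formula for the Bayes risk of a test [4, formula (3)]. What we believe to be new is the way it is used in Corollary 2.2, together with the constants of Sect. 4. Sections 2 and 3 contain the complete proof of Birgé's theorem. Section 4 is a complement devoted to iii).

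We now fix the notation. Densities are taken with respect to Lebesgue measure $\mu$ on $[0;1]$, and a density $f$ is identified with its law $P_f$. The distance $d$ is one of those given by

$$h^2(P;Q)=\tfrac12\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2,\qquad d_q(f;g)=\|f-g\|_q,\quad 1\le q<\infty .$$

We put $\kappa=1$ if $d=d_q$. If $d=h$ we put $q=2$ and $\kappa=\frac14$. In both cases, for two densities $f$ and $g$,

$$d^q(f;g)\ \ge\ 2^q\kappa\;\mu\big\{x:\{f(x),g(x)\}=\{0,2\}\big\}. \tag{1.2}$$

An estimate $\hat P_n$ is a function of $n$ i.i.d. observations whose distance to any fixed density is measurable. Its values are arbitrary probabilities if $d=h$. If $d=d_q$ they may be densities or any other real measurable functions. Its risk is

$$R_n(f)=\mathbb E_f\big[d^q(\hat P_n;f)\big].$$

## II. Separated Densities

An estimate can be good at only a limited number of separated bounded densities.

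**Lemma 2.1.** *Let $f_1,\dots,f_N$ be densities bounded by 2, at mutual distances at least $2r>0$. If $R_n(f_i)<r^q/2$ for every $i$, then $N<2^{n+1}$.*

*Proof.* The events $A_i=\{d(\hat P_n;f_i)<r\}$ are disjoint by the triangle inequality, and $P_{f_i}^n(A_i)>\frac12$ by Markov's inequality. Since $P_{f_i}^n\le 2^n\mu^n$,

$$\frac N2<\sum_i P_{f_i}^n(A_i)\le 2^n\sum_i\mu^n(A_i)\le 2^n.\qquad\square \tag{2.1}$$

We next build the family. Fix $\varepsilon\in\,]0;1[$; only $\varepsilon=\frac15$ is needed before Sect. 4. Let $s_k(x)=(-1)^{\lfloor 2^kx\rfloor}$, $k\ge1$, be the Rademacher functions on $[0;1[$. Choose a $\mathscr C^\infty$ function $\chi$ of period 1, with values in $[0;1]$, which vanishes near the integers and satisfies $\mu\{\chi\ne1\}\le\varepsilon/4$. Put

$$g_k(x)=\chi(2^kx)\,s_k(x).$$

This function consists of $2^k$ identical bumps with alternating signs. It is $\mathscr C^\infty$, vanishes near 0 and 1, has integral zero and satisfies $|g_k|\le1$. It equals $s_k$ outside a set of measure at most $\varepsilon/4$. Two distinct Rademacher functions are opposite on half of the interval, so that

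$$\mu\{g_k=-g_l=\pm1\}\ge\frac{1-\varepsilon}2,\qquad k\ne l. \tag{2.2}$$

For $j\ge1$ let $I_j=[1-\varepsilon^{j-1};1-\varepsilon^j[$, an interval of length $a_j=(1-\varepsilon)\varepsilon^{j-1}$. Given a sequence $\theta=\{\theta_j\}_{j\ge1}$ of positive integers, define $f_\theta$ by placing a copy of $1+g_{\theta_j}$ on $I_j$:

$$f_\theta(1-\varepsilon^{j-1}+a_jx)=1+g_{\theta_j}(x),\quad 0\le x<1;\qquad f_\theta(1)=1 .$$

Each $f_\theta$ is a density, bounded by 2 and $\mathscr C^\infty$ on $[0;1[$. By (1.2) and (2.2), whatever the other coordinates,

$$\theta_j\ne\theta_j'\ \Longrightarrow\ d^q(f_\theta;f_{\theta'})\ge 2^{q+1}b_j,\qquad\text{where } b_j=\frac{\kappa(1-\varepsilon)a_j}4 . \tag{2.3}$$

**Corollary 2.2.** *For any estimate $\hat P_n$ and any $j$, the set*

$$G_{j,n}=\{k:\ R_n(f_\theta)<b_j\ \textit{ for some }\theta\textit{ with }\theta_j=k\}$$

*has fewer than $2^{n+1}$ elements.*

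*Proof.* Choose one such $\theta$ for each $k$ in $G_{j,n}$. By (2.3), Lemma 2.1 applies with $r^q=2b_j$ to any finite number of the chosen densities. $\square$

## III. Slow Convergence

Take $\varepsilon=\frac15$, so that $b_1=4\kappa/25$, and let $\{c_n\}$ tend to zero with $0<c_n\le b_1$. The $b_j$ are positive and decrease to zero. Hence the sets

$$J_j=\{n:\ b_{j+1}<c_n\le b_j\}$$

are finite, and every $n\ge1$ belongs to one of them. Define

$$N_j=2+\sum_{n\in J_j}2^{n+1},\qquad \Theta=\{f_\theta:\ 1\le\theta_j\le N_j\text{ for all }j\}.$$

If $\theta$ and $\theta'$ share their first $j$ coordinates, $f_\theta$ and $f_{\theta'}$ agree outside a set of measure $\varepsilon^j$. Thus $\Theta$ is a continuous image of a product of finite sets, and is compact for $h$ and for every $d_q$.

Now let a sequence $\{\hat P_n\}$ of estimates be given. By Corollary 2.2, each set

$$K_j=\{1,\dots,N_j\}\setminus\bigcup_{n\in J_j}G_{j,n}$$

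has at least two elements. By (2.3), the subset $\Theta'=\{f_\theta:\theta_j\in K_j\text{ for all }j\}$ of $\Theta$ therefore has the cardinality of the continuum. Let $f_\theta\in\Theta'$ and $n\ge1$, and take $j$ such that $n\in J_j$. Since $\theta_j\notin G_{j,n}$,

$$R_n(f_\theta)\ge b_j\ge c_n .$$

Finally $\|f_\theta\|_q^q\le2^{q-1}\int f_\theta\,d\mu=2^{q-1}$, which takes care of the normalized risk. This completes the proof of the following statement.

**Theorem 3.1.** *Let $\{c_n\}_{n\ge1}$ be a positive sequence tending to zero, with*

i) $\sup c_n\le\frac1{25}$ *if $d=h$,*  ii) $\sup c_n\le\frac4{25}$ *if $d=d_q$, $1\le q<\infty$.*

*There is a compact set $\Theta$ of densities on $[0;1]$, bounded by 2 and $\mathscr C^\infty$ on $[0;1[$, with the following property. To every sequence $\{\hat P_n\}$ of estimates corresponds a subset $\Theta'$ of $\Theta$, having the cardinality of the continuum, such that*

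$$\inf_{f\in\Theta'}\ \inf_{n\ge1}\ c_n^{-1}\,\mathbb E_f\big[d^q(\hat P_n;f)\big]\ge1$$

*and, in case* ii),

$$\inf_{f\in\Theta'}\ \inf_{n\ge1}\ c_n^{-1}\,\mathbb E_f\left[\frac{d_q^q(\hat P_n;f)}{\|f\|_q^q}\right]\ge2^{1-q}.$$

Since $\frac1{25}>\frac1{26}$ and $\frac4{25}>\frac2{13}$, this contains Theorem 5.4 of [1]. The single set $\Theta'$ serves for all the sets $\Theta'_n$ of that theorem, and also for $n=+\infty$.

*Remarks.* 1) The statement in [1] is written with $\mathscr C^\infty[0;1]$. The densities constructed there oscillate with a fixed amplitude in every neighbourhood of 1, so that they are $\mathscr C^\infty$ on $[0;1[$ only, exactly like ours. With smoothness on the closed interval the statement would be false. Indeed, if $f$ has Lipschitz constant $L$, the histogram with $m$ equal cells has $\mathbb L^1$ risk at most $L/m+(m/n)^{1/2}$. This is $O(n^{-1/3})$ for $m=\lceil n^{1/3}\rceil$. As $h^2\le d_1/2$, no such $f$ can satisfy (1.1) for all $n$, with $d=d_1$ or $h$, when $c_n$ is of order $1/\log n$.

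2) The induction of [1] disappears because $G_{j,n}$ does not depend on the other coordinates of $\theta$. The price is that the densities chosen in Corollary 2.2 may differ on all the intervals at once. This does not matter in Lemma 2.1, where each of them is compared only with $\mu$.

## IV. The Best Constants

Put $\gamma=1$ if $d=d_q$ and $\gamma=1-2^{-1/2}$ if $d=h$. To allow $\sup c_n$ to approach $\gamma$ it is enough to improve $b_1$, which we do by letting the events in (2.1) overlap a bounded number of times. Define

$$t=(1-5\varepsilon)^q\ \text{ if } d=d_q,\qquad t=\gamma-3\sqrt\varepsilon\ \text{ if } d=h,$$

where $\varepsilon<\frac15$ is small enough for $t$ to be positive. The use of orthogonality in the next lemma is familiar from the list decoding of Hadamard codes.

**Lemma 4.1.** *Let $P$ be a possible value of an estimate. There are at most $\varepsilon^{-2}$ integers $k$ such that $d^q(P;f_\theta)<t$ for some $\theta$ with $\theta_1=k$.*

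*Proof.* Let $v_k(x)=s_k(x/a_1)$ on $I_1$ and $v_k=0$ elsewhere. These functions are orthogonal in $\mathbb L^2(\mu)$, with norms at most 1. If $\theta_1=k$, then $v_k=\pm1$ and $f_\theta=1+v_k$ outside a set $B$ with $\mu(B)\le2\varepsilon$.

If $d=d_q$, then $P$ is a function $p$. Let $u$ be $p-1$ truncated to $[-1;1]$. Outside $B$ we have $|p-f_\theta|\ge|u-v_k|=1-uv_k$, while $1-uv_k\le2$ on $B$. Hence

$$d_q(P;f_\theta)\ge d_1(P;f_\theta)\ge1-\langle u,v_k\rangle-4\varepsilon .$$

If $d=h$, let $u$ be the square root of the density of the absolutely continuous part of $P$. We have $\sqrt{f_\theta}\le2^{-1/2}(1+v_k)+\sqrt2\,1_B$, and the Cauchy–Schwarz inequality gives

$$h^2(P;f_\theta)=1-\langle u,\sqrt{f_\theta}\rangle\ge\gamma-2^{-1/2}\langle u,v_k\rangle-2\sqrt\varepsilon .$$

In both cases $u$ depends only on $P$, $\|u\|_2\le1$, and $d^q(P;f_\theta)<t$ forces $\langle u,v_k\rangle>\varepsilon$. By Bessel's inequality this happens for at most $\varepsilon^{-2}$ values of $k$. $\square$

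**Theorem 4.2.** *Let $d$ be $h$ or $d_q$, $1\le q<\infty$, and let $\{c_n\}$ be a positive sequence tending to zero. The conclusion of Theorem 3.1 holds if and only if $\sup c_n<\gamma$.*

*Proof.* Suppose that $\sup c_n<\gamma$, and choose $\varepsilon$ so small that $(1-\varepsilon)t\ge\sup c_n$. Replace $b_1$ by $(1-\varepsilon)t$ in the definitions of $G_{1,n}$ and $J_1$, and keep the other $b_j$ as in (2.3). The sets $J_j$ are still finite and cover the positive integers.

Take $N$ elements of $G_{1,n}$, and corresponding densities $f_1,\dots,f_N$ with risks smaller than $(1-\varepsilon)t$. By Markov's inequality, the events $A_i=\{d^q(\hat P_n;f_i)<t\}$ satisfy $P^n_{f_i}(A_i)>\varepsilon$. By Lemma 4.1, no sample belongs to more than $\varepsilon^{-2}$ of them. As in (2.1),

$$N\varepsilon\le2^n\sum_i\mu^n(A_i)\le2^n\varepsilon^{-2}.$$

Thus $\operatorname{Card}G_{1,n}\le2^n\varepsilon^{-3}$, and the argument of Sect. 3 applies with $N_1=2+\sum_{n\in J_1}\lceil2^n\varepsilon^{-3}\rceil$.

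Conversely, let $f\le2$ be a density which is continuous on $[0;1[$. Then $|f-1|\le1$ and $\sqrt f\ge f/\sqrt2$. Both inequalities are strict on $\{0<f<2\}$, a set of positive measure by continuity. The constant estimate $\hat P_n=\mu$ therefore has risk smaller than $\gamma$ at $f$. Since $\sup c_n$ is attained, (1.1) can hold for all $n$ only if $\sup c_n<\gamma$. $\square$

## References

1. Birgé, L.: On estimating a density using Hellinger distance and some other strange facts. Probab. Th. Rel. Fields **71**, 271–291 (1986)
2. Devroye, L.: On arbitrarily slow rates of global convergence in density estimation. Z. Wahrscheinlichkeitstheor. Verw. Geb. **62**, 475–483 (1983)
3. Devroye, L.: Another proof of a slow convergence result of Birgé. Statist. Probab. Lett. **23**, 63–67 (1995)
4. Guntuboyina, A.: Lower bounds for the minimax risk using $f$-divergences, and applications. arXiv:1002.0042 (2010)
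5. Hardt, M., Talwar, K.: On the geometry of differential privacy. arXiv:0907.3754 (2009)
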